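# A Dichotomy for Anytime Valid Confidence Bands

Claude

*Autonomous unpublished manuscript*

## Abstract

A confidence band that is valid under arbitrary dependence may have to be wide on some data streams. We determine, for every family of events, how narrow such a band can asymptotically be on i.i.d. data. There are only two possibilities. Either one band attains the iterated-logarithm width of i.i.d. theory, with the exact constant at every index, or every valid band has worst-case expected width at least 1/2 at every sample size. A combinatorial parameter, the ordering dimension, decides between the two. It is finite for multivariate distribution functions, halfspaces and neural networks. It is infinite for a family of VC dimension at most two.

## 1 INTRODUCTION

Let $X_1,X_2,\ldots$ be a stream in which the law $P_s$ of $X_s$ given the past is unrestricted. Fix a family of events, written as indicators $f(x,v)$ and indexed by *probes* $v\in\mathcal V$. The target and its empirical counterpart are
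$$
\mu_t(v)=\frac1t\sum_{s\le t}\int f(x,v)\,P_s(dx),\qquad \widehat\mu_t(v)=\frac1t\sum_{s\le t}f(X_s,v).
$$
For $f(x,v)=\mathbf 1\{x\le v\}$, the target is the time-averaged conditional distribution function (CDF).

Even in that case, $\widehat\mu_t$ need not approach $\mu_t$ uniformly. Mineiro and Howard (2023) therefore proposed bands that cover on every stream but may be uninformative on some. Hultberg, Zachariah and Ribeiro (2026) built such bands for general index sets from data-driven partitions. For the CDF, their width depends on the order of arrival and is $O(\sqrt{\ln t/t})$ on continuous i.i.d. data. They ask whether the gap to the rate $\sqrt{\ln\ln t/t}$ is necessary, and they leave open which partitions are effective for other families.

Both questions are instances of a larger one. For a given family, how much precision on i.i.d. data must be given up in return for coverage on all streams? This paper makes three contributions:

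- We answer this question for every indicator family (Theorem 4.3). If the ordering dimension is finite, nothing is lost to first order. Otherwise no distribution-free shrinking is possible.
- We construct a statistic of the arrival order that controls martingale deviations within a cell on every stream, and we show that it is small on exchangeable streams (Theorems 5.2 and 5.3).
- We show that neither the VC dimension nor the Littlestone dimension decides the question. All o-minimal families have finite ordering dimension, but some VC classes do not (Section 6).

## 2 PROBLEM FORMULATION

Let $\mathcal X$ and $\mathcal V$ be nonempty standard Borel spaces, and let $f:\mathcal X\times\mathcal V\to\{0,1\}$ be Borel. A *stream* is a sequence $(X_s)$ adapted to a complete filtration $(\mathcal F_s)$, and $P_s$ is a regular conditional law of $X_s$ given $\mathcal F_{s-1}$. A *band* consists of functions $L_t(v)$ and $U_t(v)$ of $X_{1:t}$ and $v$. Fix $\alpha\in(0,1/2)$. The band is *valid* if, on every stream,
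$$
\boxed{\ \mathbb P\big(\forall t\ge1,\ \forall v\in\mathcal V:\ L_t(v)\le\mu_t(v)\le U_t(v)\big)\ge1-\alpha.\ }
$$
Its *width* is $W_t=\sup_v(U_t(v)-L_t(v))$. A valid band always contains $\widehat\mu_t$, because $\mu_t=\widehat\mu_t$ on a deterministic stream.

We require $W_t$ and the coverage event to be measurable. On standard Borel spaces, measurable means universally measurable. Suprema of Borel functions over $\mathcal V$ are then measurable, and a probe with prescribed values on $X_{1:t}$ can be selected measurably (Kechris, 1995, Theorems 18.1 and 21.10).

## 3 RELATED WORK

**Bands under dependence.** Howard and Ramdas (2022) obtain iterated-logarithm CDF bands for i.i.d. data. Under arbitrary dependence, uniform convergence on all streams is governed by the Littlestone dimension (Rakhlin et al., 2015; Alon et al., 2021), which is infinite for thresholds. The closest works are Mineiro and Howard (2023) and Hultberg et al. (2026). From the latter we take the data-driven cells and the idea that the order of arrival can certify uniformity. Neither work characterizes the families for which shrinking is possible.

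**Between stochastic and adversarial learning.** Every VC class has small predictable covers on i.i.d. observations (Lazaric and Munos, 2009; Wu et al., 2022). We use the doubling epochs of the first paper. Such covers do not control the mass that $P_s$ places on unobserved points, which is the main difficulty here. Prediction with abstention (Goel et al., 2023) has a similar motivation, and structural sufficient conditions for it appear in Yu and Blanchard (2026) and Montasser (2026).

**Permutations and entropy.** Raz (2000) and Cibulka and Kynčl (2012) bound families of permutations that omit an ordering of each small set. Lemma B.3 is a robust analogue of their bounds, proved with a variant of correlation rounding (Raghavendra and Tan, 2012). Lemma B.1 adapts the rank argument of Littlestone (1988). Lemma B.2 is inspired by Pajor's (1985) count of shattered sets, and the passage from streams to trees is sequential symmetrization (Rakhlin et al., 2015).

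## 4 RESULTS FOR INDICATOR FAMILIES

### 4.1 The ordering dimension

Write $[m]=\{1,\dots,m\}$. We first describe how a stream can hide probability mass from the observer.

**Definition 4.1 (Ladder tree).** An *$m$-ladder tree* consists of a label $\beta\in\{0,1\}$ and points $x_w\in\mathcal X$, one for each word $w$ over $[m]$ of length $1,\dots,m$. For every leaf $w\in[m]^m$ there must be a probe $v$ such that, for all $s\le m$,
$$
f(x_{w_1\cdots w_s},v)=\beta,\qquad f(x_{w_1\cdots w_{s-1}i},v)=1-\beta\quad\text{for all }i<w_s.
$$
The *branch* of the leaf is $(x_{w_1},x_{w_1w_2},\dots,x_{w_1\cdots w_m})$.

A stream that follows a random branch shows only the label $\beta$ at this probe, while the unobserved earlier siblings carry the other label. What matters is whether such a stream must reveal itself through its order.

**Definition 4.2 (Ordering dimension).** An *ordering rule* of length $m$ is a measurable set $G\subseteq\mathcal X^m$ that contains a rearrangement of every $m$-tuple. It *blocks* $f$ if every $m$-ladder tree has a branch outside $G$. The *ordering dimension* $\operatorname{od}(f)$ is the least $m\ge2$ for which a blocking rule exists, and is $\infty$ if there is none.

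The words over $\{1,2\}$ in an $m$-ladder tree give a Littlestone tree of depth $m$. Hence $G=\mathcal X^m$ blocks $f$ once $m$ exceeds the Littlestone dimension.

For thresholds, consider a 3-ladder tree. The probes of the leaves $121$ and $112$ force $(x_1,x_{11},x_{111})$ to be strictly monotone. The triples that are not strictly monotone therefore form a blocking rule, and $\operatorname{od}(f)\le3$.

### 4.2 The dichotomy

Put $\widehat\sigma_t(v)^2=\widehat\mu_t(v)(1-\widehat\mu_t(v))$.

**Theorem 4.3.**

(i) Suppose $\operatorname{od}(f)=m<\infty$. There are a valid band and numbers $\eta_t\to0$, depending only on $m$ and $\alpha$, with the following property. For every exchangeable stream and every $T\ge3$, with probability at least $1-\eta_T$, for all $t\ge T$ and all $v$, both $L_t(v)$ and $U_t(v)$ lie within
$$
\big(\sqrt2\,\widehat\sigma_t(v)+\eta_t\big)\sqrt{\frac{\ln\ln t}{t}} \tag{1}
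$$
of $\widehat\mu_t(v)$.

(ii) Suppose $\operatorname{od}(f)=\infty$. Then every valid band satisfies
$$
\sup_Q\ \mathbb E_{Q^{\otimes t}}[W_t]\ \ge\ \tfrac12\qquad\text{for every }t\ge1,
$$
where $Q$ ranges over the finitely supported laws on $\mathcal X$.

**Proof idea.** If a band is narrow on i.i.d. data, the sequences on which it is narrow yield an ordering rule, and validity forces this rule to block $f$. For the converse, we group the probes into cells according to their values on the first $2^j$ observations. Chaining over representatives of these cells gives (1), apart from the deviations inside the cells. A large deviation inside a cell requires exponentially many subsequences of the data that rarely follow the blocking rule. A random order has too few such subsequences. Section 5 makes this precise, and Appendix C completes the proof.

**Remark 4.4 (Sharpness).** By the law of the iterated logarithm, the factor $\sqrt2$ in (1) cannot be lowered, even for a single nondegenerate probe and data known to be i.i.d. For thresholds, the gap that Hultberg et al. (2026) ask about is thus unnecessary, even in the leading constant.

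**Remark 4.5 (No intermediate rates).** Suppose that at one sample size some valid band has expected width at most $0.49$ under every i.i.d. law. Then $\operatorname{od}(f)<\infty$ by (ii), so another valid band attains (1).

## 5 ORDER COSTS

Fix a blocking rule $G$ of length $m$. Put $\kappa=7m+5$, and define scales by
$$
n_i=2^{\ell_i},\qquad \ell_{i+1}=\lfloor n_i^{1/\kappa}\rfloor,
$$
where $\ell_0$ is a sufficiently large integer depending only on $m$. In particular $\ell_{i+1}\ge\kappa\ell_i$, and hence $\ell_{i+2}\ge2^{\ell_i}$.

**Definition 5.1 (Order cost).** A sequence $y$ of length at most $n_i$ is *$i$-sparse* if every set $B$ of its positions contains at most $m\ell_i^2|B|^{m-1}$ tuples $j_1<\dots<j_m$ with $(y_{j_1},\dots,y_{j_m})\in G$.

Cut any finite sequence $y$ into consecutive *$i$-blocks* of length $n_i$, the last possibly shorter. Its *penalty* and its *order cost* are
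$$
b(y)=\sum_{i\ge1}n_i^2\,\#\{i\text{-blocks of }y\text{ that are not }i\text{-sparse}\},
$$
$$
\Lambda(y)=\ln\sum_I e^{\,2|I|-b(y_I)},
$$
where $I$ ranges over all sets of positions and $y_I$ is the corresponding subsequence. Write $\Lambda_n=\Lambda(X_{1:n})$.

The penalty is finite, since every sequence of length at most $\ell_i^2$ is $i$-sparse. The order cost is nonnegative and does not increase when we pass to a subsequence. It is the logarithm of a weighted count of the subsequences that rarely follow $G$.

**Theorem 5.2 (Cell inequality).** Consider any stream, integers $0\le n'<n$, an $\mathcal F_{n'}$-measurable probe $u$, and $\delta\in(0,1)$. Put $A_v=\{x:f(x,v)\ne f(x,u)\}$. With probability at least $1-\delta$, for all $v$,
$$
\sum_{n'<s\le n}P_s(A_v)\le17\Big[\Lambda_n+\ln(en)\sum_{n'<s\le n}\mathbf 1\{X_s\in A_v\}+2\ln\frac{11}\delta\Big].
$$

Let $\log^*n$ be the number of applications of $\log_2$ needed to bring $n$ down to at most $1$.

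**Theorem 5.3 (Cost of a random order).** There is a constant $C=C(m)$ such that, whenever $X_{1:n}$ is exchangeable,
$$
\mathbb E\,e^{\Lambda_n}\le\exp\big(C^{1+\log^*n}\sqrt n\,\big).
$$

The exponent is $o(\sqrt{n\ln\ln n})$, which is why the order cost does not appear in (1). Both theorems are proved in Appendix B.

## 6 FAMILIES ON EITHER SIDE

### 6.1 Definable families

**Proposition 6.1.** Suppose that $f$ has VC dimension less than $k$. For $\tau\in\{0,1\}^k$ put
$$
R_\tau=\{z\in\mathcal X^k:\ \text{some }v\text{ has }f(z_j,v)=\tau_j\text{ for all }j\}.
$$
Suppose that these sets are Borel, and that their sections obtained by fixing all coordinates but one form a VC class. Then $\operatorname{od}(f)<\infty$.

In an o-minimal expansion of the real field, definable sets are Borel, their projections are definable, and every definable family is a VC class (van den Dries, 1998, Chapters 3 and 5). The real field with exponentiation is o-minimal (Wilkie, 1996). This gives the following.

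**Corollary 6.2.** Theorem 4.3(i) applies to every family that is definable in an o-minimal expansion of the real field. Examples are multivariate CDFs, halfspaces, ellipsoids, and the error sets of any fixed ReLU or sigmoid architecture with unbounded weights.

For a definable loss $g(x,\theta)\in[0,1]$, apply the corollary to $\mathbf 1\{g(x,\theta)>c\}$ and integrate the band over $c\in[0,1]$. This gives a valid band for the time-averaged conditional risk, uniformly in $\theta$. Its half-width obeys (1) with $1/2$ in place of $\widehat\sigma_t$.

### 6.2 Finite VC dimension is not enough

**Theorem 6.3.**

(i) There is a family on $\{0,1\}^{\mathbb N}$ of VC dimension at most two for which every valid band satisfies
$$
\mathbb P\big(\forall t:\ W_t\ge\tfrac12\big)\ge1-\alpha
$$
on i.i.d. uniform data. In particular, its ordering dimension is infinite.

(ii) There is a countable family on a countable set with VC dimension at most nine and infinite ordering dimension.

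## 7 DISCUSSION

For indicator families, the first-order price of validity under arbitrary dependence is decided by the ordering dimension. Whenever distribution-free shrinking is possible, it is achieved by the cells of probes that agree on the data, together with a check on the order of arrival.

The construction settles what is achievable, but it is not a practical replacement for existing bands. Its burn-in is very long, and the order cost is a sum over exponentially many subsequences. Efficient versions, sharp finite-sample constants, and a characterization for general real-valued families remain open.

# APPENDIX

## A PROOF ROADMAP

Lemma B.1 converts the blocking property into a bound on the penalty. Lemma B.2 turns that bound into an exponential inequality on trees, which gives Theorem 5.2. Lemma B.3 uses only that $G$ is an ordering rule, and gives Theorem 5.3. Appendix C combines the two theorems by chaining and proves the lower bound. Appendix D treats the examples.

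Entropy $H$ and mutual information $\mathrm I$ use natural logarithms, and $0\ln0=0$.

## B MISSING PROOFS §5

### B.1 The cell inequality

For $V\subseteq\mathcal V$, write $V_a^\beta=\{v\in V:f(a,v)=\beta\}$. A *recording walk* is a process on a finite probability space, with finitely many steps, that maintains a set $V$ of probes which never becomes empty. At each step, the past determines a point $a$ and a number $p\ge0$, and one of three things happens.

- With probability $2p$, the point $a$ is *recorded* and $V$ becomes $V_a^0$.
- With probability $p$, the walk *commits* and $V$ becomes $V_a^1$.
- Otherwise $V$ becomes some subset of itself.

**Lemma B.1.** The sequence $Y$ of recorded points satisfies $\mathbb E\,b(Y)\le1+\mathbb E|Y|$.

*Proof. Ranks.* We define *extendable* pairs $(y,V)$ by downward induction on the length of $y$. If $|y|=m$, the pair is extendable when $y\in G$ and $V\ne\emptyset$. If $|y|<m$, its *rank* is the supremum of those $k\ge0$ for which there are $a_1,\dots,a_k$ such that
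$$
\big(ya_i,\ \{v\in V: f(a_1,v)=\dots=f(a_{i-1},v)=1,\ f(a_i,v)=0\}\big)
$$
is extendable for each $i\le k$. The pair is extendable when its rank is at least $m$.

Rank and extendability are monotone in $V$. No pair with empty $y$ is extendable, since unfolding the definition would give an $m$-ladder tree with all branches in $G$. Prepending $a$ to a list $a_1,\dots,a_k$ shows that
$$
(ya,V_a^0)\text{ extendable}\quad\Longrightarrow\quad \operatorname{rank}(y,V)\ge1+\operatorname{rank}(y,V_a^1). \tag{2}
$$

*One block.* Fix $i\ge1$ and an integer $c\ge0$, and write $n=n_i$ and $\ell=\ell_i$. Condition on the history up to the moment at which $cn$ points have been recorded. The next $n$ records, or as many as occur, form a block.

For a tuple $\mathbf j=(j_1<\dots<j_r)$ of positions in this block, with $0\le r\le m$, let $y_{\mathbf j}$ be the recorded points. Let $V_{\mathbf j}$ be the set just after record $j_r$, or at the start of the block if $r=0$. Call $\mathbf j$ extendable if $(y_{\mathbf j},V_{\mathbf j})$ is.

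Suppose that $r<m$, that $\mathbf j$ has just been completed, and that it is not extendable. Call a later step *critical* if $(y_{\mathbf j}a,V_a^0)$ is extendable. This is known before the step. By (2), at most $m-1$ critical steps are commits. The process
$$
(5/4)^{\#\text{critical records}}\,(1/2)^{\#\text{critical commits}}
$$
is a martingale, because $2p\cdot\frac14-p\cdot\frac12=0$. So the probability of at least $\ell^2$ critical records is at most $2^m(4/5)^{\ell^2}$. Moreover, an extension $(\mathbf j,j)$ is extendable exactly when record $j$ is critical.

There are at most $n^m$ tuples with $r<m$, and $n^m2^m(4/5)^{\ell^2}\le n^{-3}$ for $\ell\ge\ell_0$. With conditional probability at least $1-n^{-3}$, every non-extendable tuple therefore has fewer than $\ell^2$ extendable one-step extensions.

On this event the block is $i$-sparse. Indeed, an increasing $m$-tuple in $B$ whose points lie in $G$ is extendable, while its empty prefix is not. One of its $m$ coordinates thus turns a non-extendable prefix into an extendable one. That coordinate has fewer than $\ell^2$ possible values given the earlier ones, so there are at most $m\ell^2|B|^{m-1}$ such tuples.

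*Summation.* Since $\sum_{c\ge0}\mathbb P(|Y|\ge cn_i)\le1+\mathbb E|Y|$, we obtain
$$
\mathbb E\,b(Y)\le(1+\mathbb E|Y|)\sum_{i\ge1}n_i^{-1}\le1+\mathbb E|Y|.\qquad\square
$$

Now take a complete binary tree of depth $N$. Each internal node $w$ carries a point $a_w$ and is declared *open* or *closed*. Put $g_w(v)=f(a_w,v)$ at open nodes and $g_w(v)=0$ at closed nodes. For a leaf $\varepsilon$, let $y(\varepsilon)$ list the points at the nodes where its path turns left, and put
$$
\Gamma(\varepsilon,v)=\prod_{w:\ \text{left turn}}\big(1-g_w(v)\big)\prod_{w:\ \text{right turn}}\Big(1+\frac{g_w(v)}8\Big).
$$

**Lemma B.2.** For a uniformly random leaf,
$$
\mathbb E\Big[e^{-\Lambda(y(\varepsilon))/2}\sup_v\Gamma(\varepsilon,v)\Big]\le2.
$$

*Proof. Values.* Let $\Gamma_w$ retain only the factors at $w$ and below. With $\sup\emptyset=0$, define
$$
\Phi(w,V)=\mathbb E\Big[e^{-\Lambda(y(\varepsilon))/2}\sup_{v\in V}\Gamma_w(\varepsilon,v)\ \Big|\ \varepsilon\text{ passes through }w\Big].
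$$
The continuation that always turns right shows that $\Phi(w,V)>0$ exactly when $V\neq\emptyset$. For an internal node $w$ and nonempty $V$, put $V^\beta=\{v\in V:g_w(v)=\beta\}$ and
$$
A=\Phi(w\mathsf L,V^0),\qquad D=\Phi(w\mathsf R,V),\qquad x=\Phi(w\mathsf R,V^1)/D\in[0,1].
$$
Then
$$
\Phi(w,V)\le\tfrac12(A+D+xD/8)\le\tfrac12(A+D)(1+x/8).
$$
Let $\sigma=2AD/(A^2+D^2)\in[0,1]$. We have $(A+D)^2=(A^2+D^2)(1+\sigma)$ and
$$
\ln\frac{1+\sigma}2\le-\frac{1-\sigma}2\le-\frac{x(1-\sigma^2)}4.
$$
Together with $2\ln(1+x/8)\le x/4$, this gives
$$
2\ln\Phi(w,V)\le\ln(A^2+D^2)-\ln2+\sigma^2x/4. \tag{3}
$$

*A walk.* Put $q=A^2/(A^2+D^2)$ and $2p=q(1-q)x=\sigma^2x/4$. Start at the root with $V=\mathcal V$, and move from $(w,V)$ as follows.

| Probability | Next state | Action |
|---|---|---|
| $2p$ | $(w\mathsf L,V^0)$ | record $a_w$ |
| $q-2p$ | $(w\mathsf L,V^0)$ | none |
| $p$ | $(w\mathsf R,V^1)$ | commit |
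| $1-q-p$ | $(w\mathsf R,V)$ | none |

Moves to an empty set have probability zero, and $p=0$ at closed nodes. This is therefore a recording walk.

Let $O$ be the outcome of the step with the last two rows merged, and let $\Phi'$ be the value of the next state. Write $h$ for binary entropy. Conditionally on the past,
$$
H(O)\ge h(q)+2p\ln\frac q{2p}\ge h(q)-2p\ln x,
$$
$$
\mathbb E[2\ln\Phi']=q\ln A^2+(1-q)\ln D^2+2p\ln x,
$$
where terms with a zero coefficient are omitted. The right-hand sides add up to $\ln(A^2+D^2)$. By (3),
$$
2\ln\Phi(w,V)\le H(O)-\ln2+2p+\mathbb E[2\ln\Phi']. \tag{4}
$$

*Summation.* From here on, expectations refer to the walk. Let $\varepsilon$ be its leaf and $I$ the set of positions in $y(\varepsilon)$ that were recorded, so that $Y=y(\varepsilon)_I$. The outcomes $O_1,\dots,O_N$ encode exactly the pair $(\varepsilon,I)$. Conditioning reduces entropy, so the expected entropies in (4) sum to at most
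$$
H(\varepsilon,I)\le N\ln2+H(I\mid\varepsilon).
$$
The terms $2p$ sum in expectation to $\mathbb E|Y|$, and at the leaf $2\ln\Phi=-\Lambda(y(\varepsilon))$. Hence
$$
2\ln\Phi(\text{root},\mathcal V)\le H(I\mid\varepsilon)+\mathbb E|Y|-\mathbb E\,\Lambda(y(\varepsilon)).
$$
Gibbs' inequality, applied given $\varepsilon$ to the sum that defines $\Lambda$, yields
$$
H(I\mid\varepsilon)+\mathbb E\big[2|Y|-b(Y)\big]\le\mathbb E\,\Lambda(y(\varepsilon)).
$$
Thus $2\ln\Phi(\text{root},\mathcal V)\le\mathbb E\,b(Y)-\mathbb E|Y|\le1$ by Lemma B.1. Finally, $\sqrt e<2$. $\square$

*Proof of Theorem 5.2.* All times $s$ below lie in $(n',n]$. Put $A_v^+=\{x:f(x,v)=1,\ f(x,u)=0\}$. For a fixed set $J$ of times, call $v$ *admissible* if $X_s\notin A_v^+$ for all $s\notin J$. The probe $u$ is always admissible. Put
$$
S_J=\sup_{v\text{ admissible}}\ \sum_{s\notin J}P_s(A_v^+).
$$
We claim that
$$
\mathbb E\big[(9/8)^{S_J/2}e^{-\Lambda_n/2}\big]\le2. \tag{5}
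$$

*Symmetrization.* Let $\xi_{n'}=(X_{1:n'},u,P_{n'+1})$ and $\xi_s=(X_s,P_{s+1})$. These variables take values in standard Borel spaces. By the tower property, the law of $X_s$ given the earlier $\xi$'s is $P_s$.

Build a random binary tree of depth $n-n'$. The root carries a copy of $\xi_{n'}$. Each node has two children, drawn independently from the conditional law of the next $\xi$ given the values on the path to that node. Let $a_w$ be the observation in the left child of $w$. Declare $w$ open if the time of its children is outside $J$ and $f(a_w,u)=0$.

Choose an independent uniform leaf $\varepsilon$. The values on its path form a copy of $\xi$, independent of $\varepsilon$, and we identify $\xi$ with this copy. At a left turn into time $s$, the point $a_w$ equals $X_s$. At a right turn, its conditional law given $(\xi,\varepsilon)$ is $P_s$.

It follows that $\Lambda(y(\varepsilon))\le\Lambda_n$. For admissible $v$, all left factors of $\Gamma$ equal one, so Jensen's inequality gives
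$$
\mathbb E[\Gamma(\varepsilon,v)\mid\xi]\ge(9/8)^{\frac12\sum_{s\notin J}P_s(A_v^+)}.
$$
This is computed from one regular conditional law, so it holds for all admissible $v$ at once. Taking the supremum and applying Lemma B.2 conditionally on the tree proves (5).

*Union bound.* Multiply (5) by $n^{-|J|}$ and sum over $J$, using $\sum_Jn^{-|J|}\le e$. Markov's inequality and $2/\ln(9/8)<17$ show that, with probability at least $1-\delta/2$, for all $J$,
$$
S_J\le17\big[\Lambda_n/2+|J|\ln n+\ln(4e/\delta)\big].
$$
For a given $v$, take $J=\{s:X_s\in A_v^+\}$. Then $\sum_sP_s(A_v^+)\le|J|+S_J$. The rule $G$ also blocks $1-f$, so the same bound holds for $A_v\setminus A_v^+$. Adding the two bounds and using $4e<11$ completes the proof. $\square$

### B.2 The cost of a random order

**Lemma B.3.** Fix $i\ge1$ and points $y_1,\dots,y_k$ with $k\le n_i$. A permutation of the indices defines a map $\phi$ that sends each index to the number of the $(i-1)$-block in which it is placed. The permutations that produce an $i$-sparse sequence define at most $e^{(m+3)k}$ different maps.

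*Proof.* Let $\mathcal P$ be this set of maps, and write $\ell=\ell_i$. We may assume that $\mathcal P\ne\emptyset$ and $k>n_{i-1}$. The number $q$ of blocks then satisfies $q\le2k\ell^{-\kappa}$ and $q\le2^\ell$. In particular $H(\phi(j))\le\ell$ for any random $\phi$ in $\mathcal P$.

*Decorrelation.* Give $\phi$ a law on $\mathcal P$ that maximizes
$$
F=H(\phi)-\frac1\ell\sum_jH(\phi(j)).
$$
Comparison with the uniform law gives
$$
\ln|\mathcal P|-k\le F\le\sum_jH(\phi(j)). \tag{6}
$$
If $Z$ is a function of $\phi$, conditioning on a value of $Z$ cannot increase $F$. Averaging over that value gives
$$
\sum_j\mathrm I(\phi(j);Z)\le\ell\,H(Z). \tag{7}
$$

*Spread indices.* Call a dyadic interval of $[2^\ell]$ *heavy* for $j$ if it contains $\phi(j)$ with probability at least $\ell^{-3}$. The heavy intervals form a rooted subtree of the dyadic tree. Call $j$ *spread* if some path from the root contains $m$ nodes with two heavy children.

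If $j$ is not spread, this subtree has at most $2^{m-1}$ leaves. There are then at most $2^{m-1}$ heavy singletons and at most $2^{m-1}\ell$ other heavy intervals. Every value outside the heavy singletons lies in a non-heavy child of one of the latter. These values have total probability at most $2^m\ell^{-2}\le1/\ell$. Hence $H(\phi(j))\le m\ln2+1\le m+1$.

We show next that at most $k/\ell$ indices are spread. This gives $\sum_jH(\phi(j))\le(m+2)k$, and the lemma follows from (6).

For a spread index, continue its path to a singleton in $[q]$. The off-path children of the $m$ branching nodes are disjoint heavy intervals. They are determined by the singleton and $m$ depths, so there are at most $q\ell^m$ possibilities. If more than $k/\ell$ indices were spread, some set $B$ of indices with
$$
|B|\ge\frac{k}{q\ell^{m+1}}\ge\frac12\ell^{6m+4}
$$
would share the same heavy intervals $K_1<\dots<K_m$.

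*Contradiction.* Draw $j_1,\dots,j_m$ uniformly from $B$, independently of each other and of $\phi$. Let $E$ be the event that $(y_{j_1},\dots,y_{j_m})\in G$ and $\phi(j_r)\in K_r$ for all $r$. Every map in $\mathcal P$ comes from a sparse ordering, so
$$
\mathbb P(E)\le m\ell^2/|B|\le2m\ell^{-6m-2}.
$$
Given the indices, the relative entropy of $(\phi(j_r))_r$ with respect to the product of its marginals is
$$
\sum_r\mathrm I\big(\phi(j_r);\phi(j_1),\dots,\phi(j_{r-1})\big).
$$
By (7), its mean is at most $m^2\ell^2/|B|$. By Pinsker's and Jensen's inequalities, the mean total variation distance is at most $m\ell/\sqrt{|B|}$. Since $G$ is an ordering rule, $(y_{j_1},\dots,y_{j_m})\in G$ has probability at least $1/m!$. Therefore
$$
\mathbb P(E)\ge\frac{\ell^{-3m}}{m!}-\sqrt2\,m\,\ell^{-3m-1}.
$$
The two bounds on $\mathbb P(E)$ are incompatible for $\ell\ge\ell_0$. $\square$

*Proof of Theorem 5.3.* Let $b_i$ be the part of $b$ that comes from scales $1,\dots,i$, and put $\omega_i=n_0(2e^{m+3})^i$. We claim that every $y$ of length $1\le k\le n_i$ satisfies
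$$
\sum_\pi e^{-b_i(y_\pi)}\le\omega_i^k,
$$
where $\pi$ ranges over the permutations of its indices.

For $i=0$, this is $k!\le n_0^k$. For $i\ge1$, the permutations that are not $i$-sparse contribute at most $k!\,e^{-n_i^2}\le1$. Group the others by the map $\phi$ of Lemma B.3. Each scale divides the next, so $b_{i-1}$ is additive over $(i-1)$-blocks. By induction, each group contributes at most $\omega_{i-1}^k$. The total is at most $1+(e^{m+3}\omega_{i-1})^k\le\omega_i^k$.

Since $\ell_{i+2}\ge2^{\ell_i}$, we have $n\le n_i$ for $i=2\log^*n$. Exchangeability now gives
$$
\mathbb E\,e^{\Lambda_n}\le\sum_{k=0}^n\binom nk\frac{(e^2\omega_i)^k}{k!}\le\sum_{k\ge0}\frac{(e^2\omega_in)^k}{(k!)^2}\le\exp\big(2e\sqrt{\omega_in}\,\big).\qquad\square
$$

## C MISSING PROOFS §4

**Lemma C.1.** If $\operatorname{od}(f)=m$, the VC dimension of $f$ is at most a number $d$ that depends only on $m$.

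*Proof.* Order a shattered set linearly. Color each $m$-subset by a permutation that rearranges its increasing enumeration into the blocking rule $G$. If the set is large enough, Ramsey's theorem gives $m^2$ points all of whose $m$-subsets have one color $\pi$. Split them into consecutive groups $B_1,\dots,B_m$ of size $m$. Form the tree in which the children at level $s$ always carry the points of $B_{\pi(s)}$. By shattering, this is a ladder tree. All its branches lie in $G$, a contradiction. $\square$

The next lemma is a standard peeling bound; compare Howard et al. (2021).

**Lemma C.2.** Let $(\xi_s)$ be adapted and $\{0,1\}$-valued. Put $S_t=\sum_{s\le t}\xi_s$ and $M_t=S_t-\sum_{s\le t}\mathbb E[\xi_s\mid\mathcal F_{s-1}]$. For $\gamma\in(1,2]$ there is $C_\gamma\ge e$ such that, for every $\delta\in(0,1)$, with probability at least $1-\delta$, for all $t$,
$$
|M_t|\le\sqrt{2\gamma x_t\,S_t(1-S_t/t)}+10x_t,\qquad x_t=\gamma\ln\ln(3t)+\ln(C_\gamma/\delta).
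$$

*Proof.* Let $\langle M\rangle_t$ be the predictable variance. Freedman's (1975) inequality states that
$$
\mathbb P\big(\exists t:|M_t|\ge a,\ \langle M\rangle_t\le c\big)\le2e^{-a^2/(2(a+c))}.
$$
For each $i\ge1$, apply it with $c=\gamma^i$ and $a=\sqrt{2cx}+2x$, where $x=\gamma\ln i+\ln(2\zeta(\gamma)/\delta)$. The total error probability is at most $\delta$. The least $i\ge1$ with $\langle M\rangle_t\le\gamma^i$ is at most $1+\log_\gamma t$. For a suitable $C_\gamma$, this gives
$$
|M_t|\le\sqrt{2\gamma x_t(\langle M\rangle_t+1)}+2x_t.
$$
The map $p\mapsto p(1-p)$ is concave and 1-Lipschitz on $[0,1]$, so $\langle M\rangle_t\le S_t(1-S_t/t)+|M_t|$. Solving the resulting quadratic inequality, with $x_t\ge1$, proves the claim. $\square$

*Proof of Theorem 4.3(i).*

*Certificates.* Two probes are in the same *cell of level $j$* if they agree on $X_1,\dots,X_{2^j}$. By Lemma C.1 and Sauer's lemma, there are at most $N_j=(2^j+1)^d$ such cells. Let $\Delta_{j,n}$ be the largest number of times $s\le n$ at which two probes from one cell of level $j$ disagree.

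For $k\ge2$ and $t>2^k$, let $E_{k,t}$ be the observable event that
$$
\Delta_{j,n}\le n2^{-2j/3}\quad\text{and}\quad\Lambda_n\le\sqrt n\,(\ln\ln n)^{1/4}\qquad\text{whenever }j\ge k,\ 2^j\le n\le t.
$$

*The certificates hold on exchangeable streams.* By Theorem 5.3 and Markov's inequality, the condition on $\Lambda_n$ fails with probability at most $n^{-2}$ for all $n$ larger than a constant depending on $m$.

For the other condition, de Finetti's theorem lets us assume that the data are i.i.d. with a law $Q$. Let $Q_n$ be the empirical law. The disagreement sets of pairs of probes have at most $(n+1)^{2d}$ traces on $n$ points. The relative VC inequalities (Boucheron et al., 2005, Theorem 5.1) give a constant $c=c(d)$ with the following property. For $n\ge2$, with probability at least $1-n^{-2}$, every such set $A$ satisfies
$$
Q(A)\le2Q_n(A)+\frac{c\ln n}n,\qquad Q_n(A)\le2Q(A)+\frac{c\ln n}n.
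$$
If this holds for all $n\ge2^k$, then $\Delta_{j,n}/n\le3cj2^{-j}$ whenever $j\ge k$ and $n\ge2^j$. For large $k$, this is at most $2^{-2j/3}$. Hence, for all $k$ larger than a constant depending on $m$,
$$
\mathbb P\big(E_{k,t}\text{ holds for all }t>2^k\big)\ge1-2^{2-k}. \tag{8}
$$

*The certificates bound the deviation on every stream.* Fix $k\ge2$ and put $\gamma=1+1/k$. Constants in $O_k(\cdot)$ may depend on $k,m,\alpha$, while those in $O(\cdot)$ are absolute.

List the cells of level $j$ in the lexicographic order of their values on the data, and choose an $\mathcal F_{2^j}$-measurable representative of each. Repeat the last one to obtain exactly $N_j$ representatives. Let $v_j$ be the representative of the cell of $v$. Note that $v_j$ and the data determine $v_{j-1}$.

Put $\delta_j=\alpha2^{-k-j}/(4N_j)$. For each representative of each level $j\ge k$, make the following applications.

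- If $j=k$, apply Lemma C.2 with error $\delta_j$ to $\mathbf 1\{s>2^k\}f(X_s,v_k)$.
- If $j>k$, apply it with error $\delta_j$ to $\mathbf 1\{s>2^j\}f(X_s,v_j)(1-f(X_s,v_{j-1}))$, and also with $v_j$ and $v_{j-1}$ exchanged.
- Apply Theorem 5.2 with $u=v_j$, $n'=2^j$ and error $2^{-j}\delta_j$, for each $n\in(2^j,2^{j+1}]$.

All these bounds hold together with probability at least $1-\alpha2^{-k}$. Work on this event, and take $t$ for which $E_{k,t}$ holds.

Write $d_s(v)=f(X_s,v)-\int f(x,v)P_s(dx)$, and let $2^r<t\le2^{r+1}$. Telescoping gives
$$
\begin{aligned}
t\big(\widehat\mu_t(v)-\mu_t(v)\big)={}&\sum_{s\le2^k}d_s(v)+\sum_{2^k<s\le t}d_s(v_k)\\
&+\sum_{j=k+1}^r\ \sum_{2^j<s\le t}\big(d_s(v_j)-d_s(v_{j-1})\big)\\
&+\sum_{j=k}^r\ \sum_{2^j<s\le t\wedge2^{j+1}}\big(d_s(v)-d_s(v_j)\big).
\end{aligned}
$$
We bound the four terms in absolute value. The first is at most $2^k$.

In the second term, the count $S_t$ differs from $t\widehat\mu_t(v)$ by at most $2^k+t2^{-2k/3}$. Lemma C.2 bounds this term by
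$$
\gamma\sqrt2\,\big(\widehat\sigma_t(v)+2^{-k/3}\big)\sqrt{t\ln\ln(3t)}+O_k(\sqrt t).
$$

In the third term, each summand in $j$ is the difference of two of the controlled martingales. Their counts are at most $t2^{-2(j-1)/3}$, and $x_t\le2\ln\ln(3t)+O_k(j)$. Summing over $j$ gives
$$
O(2^{-k/3})\sqrt{t\ln\ln(3t)}+O_k(\sqrt t).
$$

In the fourth term, the probes $v$ and $v_j$ disagree on at most $2\cdot2^{j/3}$ of the observations concerned. Theorem 5.2 bounds the $j$th summand by $17\Lambda_{t\wedge2^{j+1}}+O_k(j2^{j/3})$. The total is $O_k\big(\sqrt t\,(\ln\ln(3t))^{1/4}\big)$.

Consequently there are an absolute constant $C_0$ and deterministic times $T_k=T_k(m,\alpha)>2^k$ with the following property. On every stream, with probability at least $1-\alpha2^{-k}$,
$$
|\widehat\mu_t(v)-\mu_t(v)|\le\Big(\sqrt2\,\widehat\sigma_t(v)+\frac{C_0}k\Big)\sqrt{\frac{\ln\ln t}t} \tag{9}
$$
for all $v$ and all $t\ge T_k$ at which $E_{k,t}$ holds.

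*The band.* Take the $T_k$ strictly increasing. For $T_k\le t<T_{k+1}$, report the intervals given by (9) if $E_{k,t}$ holds, and $[0,1]$ otherwise. Report $[0,1]$ before $T_2$. A union bound over $k$ shows that this band is valid.

The conditions in $E_{k,t}$ weaken as $k$ grows. By (8), the claim therefore holds with $\eta_t=\max\{C_0/k,2^{2-k}\}$ on $[T_k,T_{k+1})$ for all large $k$, and with $\eta_t=1$ at earlier times. $\square$

*Proof of Theorem 4.3(ii).* Fix a valid band, a time $t$ and $c\in(0,1/2)$. Put $G_0=\{W_t\le c\}\subseteq\mathcal X^t$. It suffices to show that $\inf_QQ^{\otimes t}(G_0)=0$, and then let $c\uparrow1/2$.

Suppose that this infimum is $\rho>0$. Choose $m>t^2/\rho$ with $(m-1)/(2m)>c$. Given any $m$-tuple, sample $t$ of its indices with replacement. The sampled points form an element of $G_0$ with probability at least $\rho$, while an index repeats with probability less than $\rho$. Hence $G=G_0\times\mathcal X^{m-t}$ is an ordering rule.

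Since $\operatorname{od}(f)=\infty$, some $m$-ladder tree has all its branches in $G$. Let the stream follow the branch of a uniform leaf $w$, revealing one letter per step, and remain constant afterwards. Then $W_t\le c$ surely. At the probe $v$ of this leaf,
$$
|\mu_t(v)-\widehat\mu_t(v)|\ge\frac1t\sum_{s\le t}\frac{w_s-1}m.
$$
The right-hand side is symmetric about $(m-1)/(2m)$, so it exceeds $c$ with probability at least $1/2$. The band contains $\widehat\mu_t(v)$, so it misses $\mu_t(v)$ with probability at least $1/2>\alpha$. This contradicts validity. $\square$

## D MISSING PROOFS §6

The next proof is a finite version of the alternation argument for indiscernible sequences in model theory (Simon, 2015).

*Proof of Proposition 6.1.* Let $\mathcal A$ be the class of sections. Put $\rho=2^{-k}/(4k)$ and $m=(k+1)n$, with $n$ large. Cut an $m$-tuple into consecutive blocks of length $n$, with empirical laws $Q_0,\dots,Q_k$. Let $G$ consist of the tuples with $|Q_j(A)-Q_0(A)|\le\rho$ for all $j$ and all $A\in\mathcal A$.

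The set $G$ is measurable. On a given tuple, $\mathcal A$ has polynomially many traces by Sauer's lemma. Hoeffding's inequality for sampling without replacement then shows that a random rearrangement lies in $G$ with positive probability. So $G$ is an ordering rule.

Suppose that an $m$-ladder tree with label $\beta$ has all its branches in $G$. Fix the first $n$ letters of the leaf, which fixes $Q_0$. Every $k$-tuple lies outside some $R_\tau$, so there is $\tau$ with
$$
Q_0^{\otimes k}(R_\tau)\le1-2^{-k}.
$$
Choose the remaining letters uniformly, and independently choose a uniform level $s_j$ in each block $j=1,\dots,k$. If $\tau_j=\beta$, let $Z_j$ be the point of the branch at level $s_j$. Otherwise let $Z_j$ be its preceding sibling, in cyclic order. Unless some $w_{s_j}=1$, the probe of the leaf shows that $Z\in R_\tau$. Thus $\mathbb P(Z\in R_\tau)\ge1-k/m$.

Condition on the letters before block $j$ and on $s_1,\dots,s_{j-1}$. These determine $Z_1,\dots,Z_{j-1}$. A cyclic shift preserves the uniform law on siblings, so the conditional law of $Z_j$ is the conditional mean of $Q_j$. This is within $\rho$ of $Q_0$ on $\mathcal A$.

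Replace $Z_k,Z_{k-1},\dots,Z_1$ in turn by independent draws from $Q_0$. Each replacement changes the probability of $R_\tau$ by at most $\rho$. Hence $2^{-k}\le k/m+k\rho$, which is false for large $m$. $\square$

*Proof of Theorem 6.3(i).* Index binary sequences from zero. Let $T_0z$ and $T_1z$ list the even and the odd coordinates of $z$. For a word $w=w_1\cdots w_s$, put $T_w=T_{w_s}\cdots T_{w_1}$. Call $z$ *generic* if the points $T_wz$ are distinct for distinct finite words. Distinct words read coordinates along distinct arithmetic progressions, so almost every $z$ is generic. Images of a generic point are generic.

A probe is a pair $(z,w)$ with $z$ generic and $w$ an infinite binary word. Its event is
$$
\{T_{w_1\cdots w_s}z:s\ge0\}.
$$

*VC dimension.* Three distinct points of one event can be written as $a$, $T_ua$ and $T_{uu'}a$, with $u$ and $u'$ nonempty. Consider any event that contains the first and the third. Since $a$ is generic, $a$ must come first in that event, and the word leading from it to the third point must be $uu'$. So the event also contains $T_ua$. No three points are shattered.

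*The stream.* Fix a generic $z$, let $w_1,w_2,\dots$ be fair bits revealed one at a time, and put
$$
X_s=T_{w_1\cdots w_{s-1}(1-w_s)}z.
$$
Then $P_s$ is uniform on $X_s$ and $T_{w_1\cdots w_s}z$. At the probe $(z,w)$ we have $\widehat\mu_t=0$ and $\mu_t=1/2$ for every $t$. A valid band therefore satisfies $W_t\ge1/2$ for all $t$ with probability at least $1-\alpha$.

Now average over a uniform $z$. Given $w$, the observations read disjoint sets of coordinates of $z$. The averaged law of the observations is thus i.i.d. uniform, which proves the bound. The conclusion of Theorem 4.3(i) fails, so the ordering dimension is infinite. $\square$

*Proof of Theorem 6.3(ii).* Fix $n$. Call $z$ *$n$-generic* if the first $\lambda$ bits of the points $T_wz$, $|w|\le2n$, are pairwise distinct. Choose $\lambda$ so that this has probability at least $1/2$.

Let $\mathcal X_n=\{0,1\}^{4^n\lambda}$. For an $n$-generic $z$ and $w\in\{0,1\}^n$, take the set of strings that, for some *level* $s\in\{0,\dots,n\}$, begin with the first $2^{2n-s}\lambda$ bits of $T_{w_1\cdots w_s}z$. This defines a finite family on $\mathcal X_n$.

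Consider a nonempty trace on a set $S$ of ten points. Let $a$ and $c$ be members of lowest level $s$ and highest level $s'$. The pair $(a,c)$ determines $u=w_{s+1}\cdots w_{s'}$. Indeed, by genericity, $u$ is the only word of length at most $n$ for which $T_ua$ and $c$ share their first $\lambda$ bits.

The trace consists of the points of $S$ that, for some prefix $u'$ of $u$, begin with the first $2^{2n-s-|u'|}\lambda$ bits of $T_{u'}a$. For fixed $(a,c)$, these sets increase with $s$, so at most ten nonempty traces arise. In total there are at most $10^3+1<2^{10}$ traces, and the VC dimension is at most nine.

Run the stream of part (i) for $n$ steps, truncating each observation to $4^n\lambda$ bits. For $n$-generic $z$, we again have $\widehat\mu_n=0$ and $\mu_n=1/2$ at the probe $(z,w)$. Averaging over $z$ shows that every valid band has $\mathbb P(W_n\ge1/2)\ge(1-\alpha)/2$ on i.i.d. uniform data from $\mathcal X_n$.

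Take the union of these families over $n$, on the disjoint union of the sets $\mathcal X_n$. A shattered set lies inside one event, hence inside one $\mathcal X_n$, so the VC dimension is still at most nine. The conclusion of Theorem 4.3(i) fails for this family, so its ordering dimension is infinite. $\square$
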